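# Square-root error bounds for partitioning problems in dense hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $l\ge2$. We give a deterministic algorithm that splits an $l$-uniform hypergraph with $n$ vertices and $m$ edges into $k\ge l$ classes so that the number of crossing edges is within $\eta n^l$ of the maximum. It runs in time $\eta^{-O(1)}(n+m)+2^{O(\tau\eta^{-2}\log^2k)}$, where $\tau=\min\{\beta+\eta,1/k\}$ and $\beta n^l$ is the least possible number of non-crossing edges. Thus the exponent is smaller than the usual $\eta^{-2}$ when $k$ is large, and for fixed $k$ it is $O(\eta^{-1})$ when $\beta=O(\eta)$. The bound comes from an additive approximation of the square root of the number of non-crossing edges. The method also applies to the discrepancy problem.

*Keywords*: Hypergraph partitioning; Deterministic approximation scheme; Weak regularity; Hellinger distance

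## 1. Introduction

Max-Cut and many related problems admit approximation schemes on dense instances, as shown by Arora, Karger and Karpinski [2], Fernandez de la Vega [8], and Frieze and Kannan [11]. Czygrinow [6] treated the extension of Max-Cut to $k$ classes and $l$-uniform hypergraphs. For fixed $k$ and $\eta$, his deterministic algorithm achieves additive error $\eta n^l$ in time $O(n^{2l-1}\log^2n)$. The hidden constant comes from the regularity lemma.

Faster randomized algorithms were found later. Fischer, Matsliah and Shapira [9] gave algorithms for hypergraph partition problems that take time $O(n)$ for fixed parameters. Mathieu and Schudy [17] and Yaroslavtsev [21] obtained the dependence $2^{O(\eta^{-2})}$ on the error. For $k$ labels, the exponent stated in [21] is $O(\eta^{-2}\log k)$. Bei and Wu [3] recently proved that, for fixed arity and alphabet, $\Theta(\eta^{-2})$ sampled vertices are necessary and sufficient for estimating the optimum. On the deterministic side, Fox, Lovász and Zhao [10] compute a weak regularity decomposition of a graph with $O(\eta^{-16})$ terms in time $\eta^{-O(1)}n^2$. Ivan and Vladu [13] reduce the number of terms to $O(\eta^{-2}\log^2(1/\eta))$ in nearly the same time.

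On instances with $\Omega(n^l)$ edges, the time bounds obtained from these results have exponents of order at least $\eta^{-2}$. They do not improve when $k$ grows or when almost all edges can be cut. Better bounds are known in special situations. A sample of $\tilde O(1/\eta)$ vertices suffices for testing $k$-colorability of graphs with $k$ fixed [1]. Ghosh, Mishra, Raychaudhury and Sen [12] distinguish graphs at distance at most $\eta n^2$ from bipartite from those at distance at least $(2+\Omega(1))\eta n^2$ in randomized time $2^{\tilde O(1/\eta)}$. Under minimum degree assumptions, some minimization problems have schemes with relative error [15].

We give a deterministic algorithm for all $l$-uniform hypergraphs whose exponent improves in both respects. The notation for the problem follows [6].

**Definition 1.** Let $H=(V,E)$ be an $l$-uniform hypergraph with $n$ vertices and $m$ edges, and let $l\le k\le n$. Given a partition $V_1,\dots,V_k$ of $V$ into nonempty classes, call an edge *crossing* if its vertices lie in $l$ different classes. Write $f(V_1,\dots,V_k)$ for the number of crossing edges and $b(V_1,\dots,V_k)$ for the number of other edges. Let $\bar f(H)=\max f$ and $\bar b(H)=\min b=m-\bar f(H)$.

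**Theorem 2.** *For every $l\ge2$ there are a constant $C$ and a deterministic algorithm which, given $H$ and $k$ as above and $0<\eta<1$, finds a partition with*
$$f(V_1,\dots,V_k)\ge\bar f(H)-\eta n^l$$
*in time*
$$O\big(\eta^{-C}(n+m)+2^{C\tau\eta^{-2}\log^2k}\big),\qquad\text{where }\ \tau=\min\Big\{\frac{\bar b(H)}{n^l}+\eta,\ \frac1k\Big\}.$$

Here $k$ is part of the input, and the algorithm is not told $\bar b(H)$. For fixed $\eta$ the time is linear in the size of $H$. For every $H$ the exponent is $O(\log^2k/(k\eta^2))$. To our knowledge, no earlier scheme, even a randomized one, has an exponent that decreases with $k$ in this way. When $k$ is fixed and $\bar b(H)=\Omega(n^l)$, our exponent only matches the randomized one. Two limits on further improvement are proved in Proposition 16.

Theorem 2 is a consequence of the following statement.

**Theorem 3.** *For every $l\ge2$ there are a constant $C$ and a deterministic algorithm which, given $H$ and $k$ as above and $0<\varepsilon<1$, finds in time $O\big((k/\varepsilon)^C(n+m)+2^{C\varepsilon^{-2}\log^2k}\big)$ a partition with*
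$$\sqrt{b(V_1,\dots,V_k)}\le\sqrt{\bar b(H)}+\varepsilon n^{l/2}.$$

For example, let $k$ and $0<\alpha\le1$ be fixed. Taking $\varepsilon^2$ of order $\alpha\eta$ gives
$$b(V_1,\dots,V_k)\le(1+\alpha)\bar b(H)+\eta n^l$$
in time $\eta^{-O(1)}(n+m)+2^{O(1/\eta)}$. In particular, minimizing $b$ has a polynomial-time approximation scheme on instances with $\bar b(H)=\Omega(n^l/\log n)$. An additive scheme with exponent $\eta^{-2}$ reaches only $\bar b(H)=\Omega(n^l/\sqrt{\log n})$.

The second problem of [6] concerns a coloring $\chi:\binom{[n]}l\to\{-1,+1\}$. Put $d(S)=|\sum_{e\subset S}\chi(e)|$ and $\mathrm{disc}(\chi)=\max_Sd(S)$. The time bound in [6] is again $O(n^{2l-1}\log^2n)$, and our method improves it as follows.

**Theorem 4.** *For every $l\ge2$ there are a constant $C$ and a deterministic algorithm which, given $\chi$ and $0<\eta<1$, finds in time $O(\eta^{-C}n^l+2^{C\eta^{-2}})$ a set $S$ with $d(S)\ge\mathrm{disc}(\chi)-\eta n^l$.*

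As in [2], we guess the degrees into the optimal classes from a sample and then fit a fractional partition to the guess. We compare square roots of degrees, that is, we use a Hellinger distance. (Information-theoretic distances were used for dense problems, in a different algorithm, in [16].) The main difficulty is that a deterministic linear-time algorithm cannot afford to try samples from all of $V$. We therefore first construct one small set of vertices from which a good sample can be drawn for every partition. This step combines [10] with the halving method [4] and the balancing of tensor powers, used for coresets by Karnin and Liberty [14].

## 2. Preliminaries

We work on a word RAM. The symbol $\log$ denotes the logarithm to base 2, and $a_+=\max\{a,0\}$. Implied constants depend at most on $l$. The average over a finite set $X$ is written $\mathbb E_X$. Norms and inner products of functions on $X$ refer to this average.

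In Sections 2 and 3, $M$ is an arbitrary $0/1$ matrix with row set $U$ and column set $V$, where $N=|U|\ge n=|V|\ge2$, and $k\ge2$ is an integer. A matrix $L$ with column set $X$ acts on functions by $(Ly)(u)=\mathbb E_{v\in X}L(u,v)y(v)$, and $L^v$ denotes its column $v$. The restriction of $M$ to the columns in $X$ is $M_X$.

**Definition 5.** A *fractional partition* is a tuple $x=(x_1,\dots,x_k)$ of functions $V\to[0,1]$ with $\sum_cx_c=1$. We write $Mx=(Mx_1,\dots,Mx_k)$. For $k$-tuples $g,g'$ of nonnegative functions on $U$, let
$$\rho(g,g')=\Big(\mathbb E_{u\in U}\max_{c\in[k]}\big(\sqrt{g_c(u)}-\sqrt{g'_c(u)}\big)^2\Big)^{1/2}.$$

The function $\rho$ is a metric. Since $(\sqrt a-\sqrt{a'})^2\le|a-a'|$, we have
$$\rho(g,g')^2\le\sum_c\|g_c-g'_c\|_1.\tag{1}$$

We use the weak regularity lemma in the following form.

**Lemma 6** (Fox, Lovász and Zhao [10, Theorem 2.1]). *Given $\xi>0$ and $A\in[-1,1]^{s\times s}$, a deterministic algorithm finds in time $\xi^{-O(1)}s^2$ sets $S_i,T_i\subset[s]$ and numbers $c_i=\pm\xi^8/300$, for $i\le r=O(\xi^{-16})$, with the following property. The matrix $A-\sum_ic_i\mathbf 1_{S_i}\mathbf 1_{T_i}^{\top}$ has largest singular value at most $\xi s$, and the sum of squares in each of its rows and columns is at most $s$.*

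**Lemma 7.** *Given a nonempty $X\subset V$ and $0<\xi<1$, one can compute in time $O(\xi^{-O(1)}N|X|)$ a representation of a $U\times X$ matrix $L$ such that:*

1. *$\|(M_X-L)y\|_2\le\xi\|y\|_2$ for all $y:X\to\mathbb R$;*
2. *$\|L^v\|_2\le3$ for all $v\in X$;*
3. *applying $L$ or its adjoint takes $O(\xi^{-O(1)}N)$ arithmetic operations, and computing an inner product $\langle L^v,L^{v'}\rangle$ takes $O(\xi^{-O(1)}N/|X|)$.*

**Proof.** Add zero rows to $M_X$ so that it splits into $q\le2N/|X|$ square blocks. Apply Lemma 6 with $\xi/2$ to each block, and then discard the added rows. The largest singular value of $M_X-L$ is at most $\sqrt q\,\xi|X|/2\le\xi\sqrt{N|X|}$, which gives the first assertion. Each column of $M_X-L$ has sum of squares at most $2N$, so $\|L^v\|_2\le1+\sqrt2$.

Each of the $qr$ rank-one terms can be applied in $O(|X|)$ operations. A block contributes
$$\sum_{i,j}c_ic_j|S_i\cap S_j|\,\mathbf 1_{T_i}(v)\mathbf 1_{T_j}(v')$$
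to $N\langle L^v,L^{v'}\rangle$, and the intersection sizes can be computed in advance. $\square$

We also need three analytic facts. The first approximates $z_+$ by means of a Jackson-type kernel. It is important that the degree has no factor $\log(1/\gamma)$.

**Fact 8.** *For $0<\gamma\le1/2$ there is a polynomial $p(z)=\sum_{j\le D}p_jz^j$, with $D=O(\gamma^{-1}\log k)$ and $\sum_j|p_j|\le2^{O(D)}$, which on $[-1/2,1/2]$ is $1$-Lipschitz and satisfies*
$$(z-\gamma)_+\le p(z)\le z_++\gamma/k.$$

**Proof.** Let $a$ be the least odd integer with $a\ge4/\gamma$, and let $q=1+\lceil\log k\rceil$. The Chebyshev polynomial $T_a$ is odd, and $|T_a(s)|=|\sin(a\arcsin s)|$ on $[-1,1]$. Hence $\kappa(s)=(T_a(s)/(as))^{2q}$ is an even polynomial, with $\kappa(s)\le(as)^{-2q}$ for $0<|s|\le1$.

For $0\le s\le1/a$ we have $as\le a\arcsin s\le\pi/2$, so $|T_a(s)|\ge\sin(as)\ge as/2$. Therefore
$$\int_{-1}^1\kappa(s)\,ds\ge\frac{2\cdot4^{-q}}a,\qquad\int_{4/a}^1s\kappa(s)\,ds\le\frac{4^{2-2q}}{(2q-2)a^2}\le\frac{8\cdot4^{-2q}}{a^2}.$$
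Let $Z$ have density proportional to $\kappa$ on $[-1,1]$. By these estimates, $\mathbb E(-\gamma-Z)_+\le(4/a)4^{-q}\le\gamma/k$.

For $|z|\le1/2$ put $p(z)=\mathbb E(z-\gamma-Z)_+$. This is a constant multiple of $\int_{-1}^{z-\gamma}(z-\gamma-s)\kappa(s)\,ds$, so it is a polynomial of degree at most $2qa$. It is $1$-Lipschitz. The lower bound is Jensen's inequality, and the upper bound follows from $(z-\gamma-Z)_+\le z_++(-\gamma-Z)_+$.

Finally, $|p(z/2)|\le1$ on $[-1,1]$, so the Chebyshev coefficients of $p(z/2)$ are at most 2 in absolute value. The absolute values of the coefficients of $T_j$ sum to at most $3^j$. This gives the bound on $\sum|p_j|$. $\square$

**Fact 9.** *If each of $X_1,\dots,X_k$ is a sum of independent $0/1$ random variables, then*
$$\mathbb E\max_c\big(\sqrt{X_c}-\sqrt{\mathbb EX_c}\big)^2\le1+\ln2k.$$

**Proof.** For such a sum with mean $\mu>0$, Chernoff's bound for the tail beyond $a$, on either side of $\mu$, is $\exp(-(a\ln(a/\mu)-a+\mu))$. The inequality $\ln\sqrt{\mu/a}\le\sqrt{\mu/a}-1$ gives $a\ln(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$. Thus the maximum exceeds $s$ with probability at most $\min\{1,2ke^{-s}\}$. Integrate over $s\ge0$. $\square$

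**Fact 10.** *For $a'\ge0$, the function $\psi(a,a')=\max_{|\lambda|\le1}\big(\lambda(a-a')-\lambda^2a'\big)$ is convex and $1$-Lipschitz in $a\in\mathbb R$. For $a\ge0$,*
$$\tfrac14(\sqrt a-\sqrt{a'})^2\le\psi(a,a')\le2(\sqrt a-\sqrt{a'})^2.$$

**Proof.** The first assertion and the case $a'=0$ are immediate. If $0\le a\le3a'$, then $\psi=(a-a')^2/(4a')$, and $(\sqrt a+\sqrt{a'})^2/(4a')$ lies in $[1/4,2]$. If $a>3a'$, then $\psi=a-2a'\ge a/3$, and $2(\sqrt a-\sqrt{a'})^2-\psi=(\sqrt a-2\sqrt{a'})^2\ge0$. $\square$

## 3. The covering lemma

In this section $1/\varepsilon\ge2$ is an integer and
$$\Lambda=2^{\varepsilon^{-2}\log^2k}\log N.$$
Note that $k$, $1/\varepsilon$ and $\log n$ are all at most $\Lambda$. The next lemma takes the place of the regularity lemma in both of our algorithms.

**Lemma 11.** *In deterministic time $(k/\varepsilon)^{O(1)}Nn+\Lambda^{O(1)}N$ one can compute a list $\mathcal L$ of at most $\Lambda^{O(1)}$ fractional partitions with the following properties.*

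1. *For every fractional partition $x$ there is $y\in\mathcal L$ with $\rho(Mx,My)\le28\varepsilon$.*
2. *All values of each $y\in\mathcal L$ are multiples of $\varepsilon^4/(50k)$.*
3. *Each $y\in\mathcal L$ comes with a tuple $Ly$ of functions on $U$ such that $\sum_c\|Ly_c-My_c\|_1\le\varepsilon^2$.*

The proof has three steps. We select a small set $W$ of columns, form guesses for $Mx$ from samples of $W$, and fit fractional partitions to the guesses.

**Lemma 12.** *Within the time bound of Lemma 11 one can find a nonempty $W\subset V$ with $|W|\le\Lambda^{O(1)}$ and the following property. For every fractional partition $x$ there are $z_1,\dots,z_k:W\to[0,1]$ such that*
$$\sum_c\big(\|Mx_c-M_Wz_c\|_1+|\mathbb E_Vx_c-\mathbb E_Wz_c|\big)\le\varepsilon^2.\tag{2}$$

**Proof.** Let $\gamma=\varepsilon^2/24$ and $\delta=\gamma/k$, and take $p$ and $D$ from Fact 8. A *test function* is a function
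$$h(v)=\tfrac18\big(\langle M^v,\theta\rangle+\theta_0\big),\qquad\theta:U\to[-1,1],\quad|\theta_0|\le1.$$
We construct $W$ so that
$$\mathbb E_V\,p(h)\le\mathbb E_W\,p(h)+\delta\quad\text{for every test function }h.\tag{3}$$

Let $J=2^{C_0D}\lceil\delta^{-1}\log n\rceil^2$, where $C_0$ is a large absolute integer. Then $J\le\Lambda^{O(1)}$. Start with $X=V$ and halve $X$, as described below, for as long as $|X|>J$. The final set is $W$.

In round $i=1,2,\dots$, compute $L$ by Lemma 7 for $X$ and $\xi=\delta/i^2$. For $v\in X$ consider the vectors
$$w_v=\tfrac18(L^v,1)\in L^2(U)\oplus\mathbb R,\qquad Y_v=\bigoplus_{j=0}^Dw_v^{\otimes j}.$$
We have $\|w_v\|\le1$ and so $\|Y_v\|^2\le D+1$. The algorithm does not store $Y_v$. It uses only the inner products $\langle Y_v,Y_{v'}\rangle=\sum_j\langle w_v,w_{v'}\rangle^j$.

Split $X$ into at most $2|X|/J$ groups of size at most $J$. Within each group choose signs $\sigma_v$ one after another, so that $\sigma_vY_v$ has nonpositive inner product with the signed sum of its predecessors. The signed sum of a group then has squared norm at most $J(D+1)$. Hence
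$$\|\mathbb E_X\,\sigma_vY_v\|\le2\sqrt{(D+1)/J}.$$
The next set $X'$ is any subset of $X$ of size $\lfloor|X|/2\rfloor$ that contains the smaller sign class.

Fix a test function $h$ and put $h'(v)=\langle w_v,(\theta,\theta_0)\rangle$. Both $h$ and $h'$ take values in $[-1/2,1/2]$. Applying the first part of Lemma 7 to the adjoint gives $\mathbb E_X|h-h'|\le\xi/8$. Moreover $p(h'(v))=\langle Y_v,\Theta\rangle$, where $\Theta=\bigoplus_jp_j(\theta,\theta_0)^{\otimes j}$ has norm at most $2^{O(D)}$. Since $p$ is $1$-Lipschitz, for $C_0$ large enough we get
$$|\mathbb E_X\,\sigma p(h)|\le\frac{\delta}{2\log n}+\frac{\delta}{8i^2}.\tag{4}$$
We may assume that the smaller class has sign $+1$. As $p(h)\ge0$,
$$\mathbb E_X\,p(h)=\frac2{|X|}\sum_{\sigma_v=1}p(h(v))-\mathbb E_X\,\sigma p(h)\le\mathbb E_{X'}\,p(h)+|\mathbb E_X\,\sigma p(h)|.$$
There are at most $\log n$ rounds, so summing (4) proves (3).

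Now fix $x$ and $c$, and put $\mu_c=\mathbb E_Vx_c$. By Fact 8, $x_ch\le p(h)+\gamma x_c$. Together with (3) and the upper bound in Fact 8, this yields
$$\mathbb E_V\,x_ch\le\mathbb E_W\,h_++2\delta+\gamma\mu_c=\max_{z:W\to[0,1]}\mathbb E_W\,zh+2\delta+\gamma\mu_c.$$
The pairs $(\theta,\theta_0)$ form the dual unit ball of the norm $\|(g,a)\|=\|g\|_1+|a|$. By the separation theorem, the distance in this norm from $(Mx_c,\mu_c)$ to the compact convex set
$$\{(M_Wz,\mathbb E_Wz):\ z:W\to[0,1]\}$$
is at most $16\delta+8\gamma\mu_c$. The sum of these bounds over $c$ is $24\gamma=\varepsilon^2$, which proves (2).

The calls to Lemma 7 take total time $\sum_i(i^2/\delta)^{O(1)}2^{1-i}Nn=(k/\varepsilon)^{O(1)}Nn$. Each round uses at most $J|X|$ inner products. By Lemma 7 each of them costs $\Lambda^{O(1)}N/|X|$ operations on rationals with $\Lambda^{O(1)}$ bits. $\square$

**Lemma 13.** *Let $t=\lceil(1+\ln2k)/\varepsilon^2\rceil$. Given $W$, one can compute in time $\Lambda^{O(1)}N$ a family $\mathcal G$ of at most $\Lambda^{O(1)}$ $k$-tuples of functions $U\to\{0,1/t,2/t,\dots,6\}$ such that every fractional partition $x$ satisfies $\rho(Mx,g)\le7\varepsilon$ for some $g\in\mathcal G$.*

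**Proof.** Put $s=kt$, and take a prime $P$ between $\max\{s,|W|\}$ and twice that number. Fix a map $\varphi:\mathbb Z_P\to W$ whose fibers all have size at least $\lfloor P/|W|\rfloor\ge P/(2|W|)$. For all $a,a'\in\mathbb Z_P$ and all $T\subset[s]\times[k]$ with $|T|\le6t$, put into $\mathcal G$ the tuple
$$g_c(u)=\frac1t\sum_{i:(i,c)\in T}M(u,\varphi(r_i)),\qquad\text{where }r_i=a+ia'.\tag{5}$$
The number of sets $T$ is at most $k^{12t}(1+k^{-2})^{k^2t}\le(ek^{12})^t\le\Lambda^{O(1)}$. This gives the bounds on size and time.

Fix $x$ and take $z=(z_1,\dots,z_k)$ from Lemma 12. By (1), $\rho(Mx,M_Wz)\le\varepsilon$. For $r\in\mathbb Z_P$ let
$$z'_c(r)=\frac{P\,z_c(\varphi(r))}{|W|\,|\varphi^{-1}(\varphi(r))|}\in[0,2].$$
Then $\mathbb E_r\,z'_c(r)F(\varphi(r))=\mathbb E_W\,z_cF$ for every function $F$ on $W$.

Choose $a,a'$ uniformly at random, so that $r_1,\dots,r_s$ are uniform and pairwise independent, as in [5]. The variable
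$$g'_c(u)=\frac1s\sum_{i=1}^sz'_c(r_i)M(u,\varphi(r_i))$$
has mean $\mu=(M_Wz_c)(u)$ and variance at most $2\mu/s$. If $\mu=0$, it vanishes. Otherwise $(\sqrt{g'_c(u)}-\sqrt\mu)^2\le(g'_c(u)-\mu)^2/\mu$. Bounding the maximum over $c$ by the sum, we obtain
$$\mathbb E\,\rho(M_Wz,g')^2\le2k/s\le\varepsilon^2.$$

Next put each pair $(i,c)$ into $T$ independently with probability $z'_c(r_i)/k\le1$, and define $g$ by (5). Conditionally on $a,a'$, the variable $tg_c(u)$ is a sum of independent $0/1$ variables with mean $tg'_c(u)$. Fact 9 gives $\mathbb E\,\rho(g',g)^2\le\varepsilon^2$. Hence $\mathbb E\,\rho(M_Wz,g)\le2\varepsilon$. Also $\mathbb E|T|=t\sum_c\mathbb E_Wz_c\le2t$ by (2).

By Markov's inequality, with probability at least $1/3$ we have both $|T|\le6t$ and $\rho(M_Wz,g)\le6\varepsilon$. Any such outcome gives the required $g\in\mathcal G$. $\square$

**Proof of Lemma 11.** Compute $\mathcal G$. Take $L$ from Lemma 7 with $X=V$ and $\xi=\varepsilon^2/k$. Then
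$$\sum_c\|Ly_c-My_c\|_1\le\varepsilon^2\quad\text{for every fractional partition }y.\tag{6}$$
For $g\in\mathcal G$ define, on all $k$-tuples of real functions on $V$,
$$\Psi_g(y)=\mathbb E_u\max_c\psi\big((Ly_c)(u),g_c(u)\big).$$
Use the Euclidean norm $\|y\|^2=\sum_c\|y_c\|_2^2$. The operator norm of $L$ is at most $1+\xi$, so $\Psi_g$ is convex and $2$-Lipschitz. The fractional partitions form a convex set of diameter at most $\sqrt2$.

We run the standard projected subgradient method with step $\nu=\varepsilon^2/5$. Let $y^0$ put all vertices into the first class. To obtain $y^{j+1}$, subtract from $y^j$ a subgradient of $\Psi_g$ at $y^j$ multiplied by $\nu$, and project onto the fractional partitions. Then, at each vertex, round the first $k-1$ coordinates down to multiples of $\nu^2/(2k)=\varepsilon^4/(50k)$ and give the remainder to the last coordinate. The list $\mathcal L$ consists of all $y^j$ with $0\le j<\nu^{-2}$, for all $g\in\mathcal G$. It has the second and third properties.

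Rounding moves a point by at most $\nu^2$. Thus, for every fractional partition $x$,
$$\|y^{j+1}-x\|^2\le\|y^j-x\|^2-2\nu\big(\Psi_g(y^j)-\Psi_g(x)\big)+4\nu^2+2\sqrt2\,\nu^2+\nu^4.$$
The last three terms total at most $8\nu^2$. Summing over $j$ shows that some iterate $y$ has $\Psi_g(y)\le\Psi_g(x)+5\nu=\Psi_g(x)+\varepsilon^2$.

Given $x$, choose $g$ by Lemma 13. Fact 10 and (6) give $\Psi_g(x)\le2(7\varepsilon)^2+\varepsilon^2=99\varepsilon^2$, and also
$$\rho(My,g)^2\le4\big(\Psi_g(y)+\varepsilon^2\big)\le404\varepsilon^2<(21\varepsilon)^2.$$
Therefore $\rho(Mx,My)\le28\varepsilon$.

To find a subgradient, compute $Ly$, choose a maximizing $c$ and $\lambda$ for each $u$, and apply the adjoint of $L$ once for each class. The projection consists of $n$ projections onto a simplex in $\mathbb R^k$. By Lemma 7, an iteration takes $\Lambda^{O(1)}N$ operations. Because the iterates are rounded and $g$ takes at most $6t+1$ values, all numbers are rationals with $\Lambda^{O(1)}$ bits. $\square$

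## 4. The general partitioning problem

We now prove Theorems 2 and 3. The algorithm picks the best member of the list from Lemma 11 and rounds it to a partition. Empty classes cause no difficulty: since $k\le n$, they can be filled by splitting other classes, and this destroys no crossing edge.

Let $U=V^{l-1}$. Put $M(u,v)=1$ if the entries of $u$ together with $v$ form an edge, and $M(u,v)=0$ otherwise. Given fractional partitions $x^1,\dots,x^l$, choose $(v_1,\dots,v_l)\in V^l$ uniformly. Then choose classes $c_1,\dots,c_l$ independently, with $\Pr(c_i=c)=x^i_c(v_i)$. Let $\Phi(x^1,\dots,x^l)$ be the probability that $\{v_1,\dots,v_l\}$ is an edge and two of the $c_i$ coincide. This function is symmetric in its arguments.

Write $\Phi(x)=\Phi(x,\dots,x)$. Then $n^l\Phi(x)/l!$ is the expected number of non-crossing edges when the vertices choose their classes independently according to $x$. Moreover,
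$$\Phi(x)=\mathbb E_u\sum_c\pi_c(u)\,(Mx_c)(u),\tag{7}$$
where $\pi_c(u)$ is the probability, given $(v_1,\dots,v_{l-1})=u$, that $c_1,\dots,c_{l-1},c$ are not all different.

**Algorithm 1.**

1. If $m\le\varepsilon^2n^l$, return any partition.
2. Build $M$ and apply Lemma 11 with $\varepsilon_0=1/\lceil30l^2/\varepsilon\rceil$ in place of $\varepsilon$.
3. For each $y\in\mathcal L$ compute $\Phi^*(y)$, the expression (7) with $Ly_c$ in place of $My_c$. Choose $y$ with the least value.
4. Go through the vertices. Assign each to a class that minimizes the conditional expectation of the number of non-crossing edges, with the unassigned vertices distributed according to $y$.

Since $0\le\pi_c\le1$, we have $|\Phi^*(y)-\Phi(y)|\le\varepsilon_0^2$. The next lemma shows that $\rho$ controls $\sqrt\Phi$, with a constant independent of $k$.

**Lemma 14.** *For all fractional partitions $x$ and $y$,*
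$$\big|\sqrt{\Phi(x)}-\sqrt{\Phi(y)}\big|\le l^{3/2}\rho(Mx,My).$$

**Proof.** Fix $x^1,\dots,x^{l-1}$ and condition on $u=(v_1,\dots,v_{l-1})$ and $c_1,\dots,c_{l-1}$. This gives $\Phi(x^1,\dots,x^{l-1},x)=\mathbb EQ_x$, where
$$Q_x=\begin{cases}\sum_{i<l}(Mx_{c_i})(u)&\text{if }c_1,\dots,c_{l-1}\text{ are all different},\\ \mathbb E_vM(u,v)&\text{otherwise}.\end{cases}$$
In the second case $Q_x=Q_y$. In the first, the triangle inequality in $\mathbb R^{l-1}$ gives
$$\big(\sqrt{Q_x}-\sqrt{Q_y}\big)^2\le(l-1)\max_c\Big(\sqrt{(Mx_c)(u)}-\sqrt{(My_c)(u)}\Big)^2.$$
By the triangle inequality in $L^2$,
$$\big|\sqrt{\mathbb EQ_x}-\sqrt{\mathbb EQ_y}\big|\le\sqrt{l-1}\,\rho(Mx,My).$$
Now use the symmetry of $\Phi$ to replace $x$ by $y$ in one argument at a time. $\square$

**Proof of Theorem 3.** If the algorithm stops in Step 1, then $\sqrt b\le\sqrt m\le\varepsilon n^{l/2}$. Otherwise, let $x$ be the tuple of indicators of an optimal partition, so that $\Phi(x)=l!\,\bar b(H)/n^l$. Take $y'\in\mathcal L$ with $\rho(Mx,My')\le28\varepsilon_0$. The member $y$ chosen in Step 3 has $\Phi(y)\le\Phi(y')+2\varepsilon_0^2$. By Lemma 14,
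$$\sqrt{\Phi(y)}\le\sqrt{\Phi(x)}+(28l^{3/2}+2)\varepsilon_0\le\sqrt{\Phi(x)}+\varepsilon.$$
Step 4 never increases the expectation, so its output has $b\le n^l\Phi(y)/l!$. The required inequality follows.

It remains to bound the time. Put $K=2^{\varepsilon^{-2}\log^2k}$. For each $u$, the numbers $\pi_c(u)$ can be computed in $O(k^l)$ operations. Thus Steps 2 and 3 take time
$$O\big((k/\varepsilon)^{C_1}n^l+(K\log n)^{C_1}n^{l-1}\big)$$
for some $C_1=C_1(l)$. The second term is $O(n^l)$ if $n\ge K^{2C_1}$, and it is $K^{O(1)}$ otherwise. After Step 1 we have $n^l<m/\varepsilon^2$. Finally, Step 4 examines each edge $l$ times and works with multiples of $(\varepsilon_0^4/(50k))^l$, so it takes time $(k/\varepsilon)^{O(1)}(n+m)$. $\square$

To pass to Theorem 2 we need the usual greedy bound.

**Fact 15.** *A partition with $b\le n^l/(2k)$ can be found in time $O(n+m)$.*

**Proof.** Treat the vertices in order. For a vertex $v$, consider the pairs $(e,w)$ in which $e\ni v$ is an edge and $w\in e$ is an earlier vertex. Put $v$ into a class that contains $w$ for the fewest such pairs. If there are $q$ pairs, only the first $\min\{k,q+1\}$ classes need to be examined. The resulting number of non-crossing edges is at most $\binom l2m/k\le n^l/(2k)$. $\square$

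**Proof of Theorem 2.** If $k\eta\ge1/2$, use Fact 15. Assume that $k\eta<1/2$, and put $\beta=\bar b(H)/n^l$. Fact 15 gives $\beta\le1/(2k)$, so $\tau=\beta+\eta$.

Run Algorithm 1 with $\varepsilon=1/2,1/4,\dots$ until its output satisfies $4\varepsilon^2b\le\eta^2n^l$. At that point
$$\bar f(H)-f=b-\bar b(H)\le2\sqrt b\,\Big(\sqrt b-\sqrt{\bar b(H)}\Big)\le2\varepsilon n^{l/2}\sqrt b\le\eta n^l.$$
If a run fails the test, then $2\varepsilon(\sqrt\beta+\varepsilon)>\eta$ by Theorem 3, and hence $\varepsilon^{-2}\le16\tau\eta^{-2}$. So every run has $\varepsilon^{-2}\le64\tau\eta^{-2}$. Since $k<1/\eta$, summing the time bounds of Theorem 3 completes the proof. $\square$

We close this section with two limitations.

**Proposition 16.** (a) *Fix $k\ge l\ge2$ and a sufficiently small $\eta>0$. A deterministic algorithm that achieves error $\eta n^l$, and accesses $H$ by asking whether given $l$-sets are edges, needs $\Omega(n^l)$ queries.*

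(b) *Let $l=2$ and $0<\delta<1$. Suppose that error $\eta n^2$ can be achieved for all $k$ and $\eta$ in deterministic time $n^{O(1)}2^{O((k\eta^2)^{\delta-1})}$. Then 3-SAT with $s$ clauses can be solved in time $2^{O(s^{1-\delta/2})}$.*

The conclusion of (b) would contradict the Satisfiability Hypothesis of Stearns and Hunt [20]; see also [18]. The proof uses only $\eta=\Theta(1/k)$, and we do not claim a matching lower bound in other ranges.

**Proof.** (a) Run the algorithm on the empty hypergraph. The largest class of its output contains $\Omega(n^l)$ $l$-sets. If fewer than half of them were queried, let $H$ consist of the unqueried ones. On $H$ the algorithm returns the same partition, which has $f=0$. A random partition shows that $\bar f(H)=\Omega(n^l)$.

(b) Dinur's quasilinear PCP theorem [7], followed by the linear-size reductions of [19], turns a formula in polynomial time into an integer $k$ and a bounded-degree graph $G$ with at most $s(\log s)^{O(1)}$ edges. The vertex cover number of $G$ is at most $k$ if the formula is satisfiable, and exceeds $(1+c)k$ otherwise, for an absolute constant $c>0$. Subdividing each edge twice raises the vertex cover number by exactly the number of edges. After adjusting $k$ and $c$, we may therefore assume that $G$ is triangle-free and has $n$ edges, with $k\le n=O(k)$.

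Let the vertices of $H$ be the edges of $G$, two being adjacent when they are disjoint. A vertex cover of size at most $k$ gives $\bar b(H)=0$. Conversely, given a partition, delete one member of each of the $b$ non-crossing pairs. What remains of each class is contained in a star of $G$, so $G$ has a vertex cover of size at most $k+b$. Error $\eta n^2=ck$ thus decides satisfiability, and for this $\eta$ we have $1/(k\eta^2)=O(k)$. $\square$

## 5. Discrepancy

The same list solves the discrepancy problem once we keep separate rows for the two colors.

**Proof of Theorem 4.** Let $V=[n]$. Regard $\chi$ as a symmetric function on $V^l$ that vanishes on tuples with a repeated entry. Take $k=2$ and $U=V^{l-1}\times\{-1,+1\}$. Put $M((u,\sigma),v)=1$ if $\chi(u,v)=\sigma$, and $M((u,\sigma),v)=0$ otherwise. For a fractional partition $x=(x_1,x_2)$ define
$$\Delta(x)=\mathbb E_{v\in V^l}\,\chi(v)\prod_{i\le l}x_1(v_i)=\mathbb E_{u\in V^{l-1}}\big((Mx_1)(u,1)-(Mx_1)(u,-1)\big)\prod_{i<l}x_1(u_i).\tag{8}$$
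If $x_1$ is the indicator of $S$, then $|\Delta(x)|=l!\,d(S)/n^l$.

**Algorithm 2.**

1. Apply Lemma 11 with $\varepsilon=1/\lceil120l/\eta\rceil$.
2. Choose $y\in\mathcal L$ that maximizes $|\Delta^*(y)|$, where $\Delta^*$ is the last expression in (8) with $L$ in place of $M$.
3. Change the values $y_1(v)$ to 0 or 1, one at a time, without decreasing $|\Delta|$. Return $S=\{v:y_1(v)=1\}$.

Step 3 is possible because $\Delta$ is affine in each $y_1(v)$. The running time is bounded as in the proof of Theorem 3.

Lemma 11 gives $|\Delta^*(y)-\Delta(y)|\le2\varepsilon^2$ for $y\in\mathcal L$. Replacing one factor at a time in (8), and using $|a-a'|\le2|\sqrt a-\sqrt{a'}|$ for $a,a'\in[0,1]$, we also get
$$|\Delta(x)-\Delta(y)|\le2l\,\|Mx_1-My_1\|_1\le4l\,\rho(Mx,My).$$
Let $x_1$ be the indicator of an optimal set, and compare $x$ with the member of $\mathcal L$ supplied by Lemma 11. The output then satisfies
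$$\frac{l!\,d(S)}{n^l}\ge\frac{l!\,\mathrm{disc}(\chi)}{n^l}-112l\varepsilon-4\varepsilon^2\ge\frac{l!\,\mathrm{disc}(\chi)}{n^l}-\eta.\qquad\square$$
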